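\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\ew}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\Nbb}{\mathbb{N}}
\newcommand{\Zbb}{\mathbb{Z}}
\newcommand{\cf}{\mathcal{F}}
\newcommand{\cg}{\mathcal{G}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[theorem]{Definition}

\title{A short proof of the rate of nonparametric least squares\\
in integer-valued GARCH models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wechsung and Neumann showed that the least squares estimator of a contractive
link function in the INGARCH(1,1) model has squared $L_2$ loss of order
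$O_\pr(n^{-2/3}(\log n)^2)$. We give a short, self-contained proof that needs no
mixing theory, blocking, symmetrization or peeling. The same argument removes the
logarithm: the expected loss is $O(n^{-2/3})$, uniformly in the link function.
\end{abstract}

\section{Introduction}

A time series of counts $\{Y_t\}$ follows an INGARCH(1,1) model if, given the
past, $Y_t$ is Poisson distributed with an unobserved intensity
$\lambda_t=m(\lambda_{t-1},Y_{t-1})$. Linear link functions $m$ were studied by
\cite{Ferland2006} and \cite{Fokianos2009}. For general contractive link
functions, \cite{Neumann2011} established stationarity and the absolute
regularity of the counts.

Building on work of \cite{Meister2016} on GARCH models, \cite{WN} introduced a
nonparametric least squares estimator of $m$ and obtained the rate
$n^{-2/3}(\log n)^2$ in probability. Their proof reduces the problem to
independent data. It cuts off the memory of the recursion, divides the function
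class into shells, and uses uniform mixing to couple the sample with independent
blocks. The resulting empirical process is then symmetrized, truncated and
chained. The mixing property and some of the estimates are taken from
\cite{Wechsung2019}.

For regression on observed, dependent covariates, another strategy is available.
One first bounds the in-sample error by a martingale argument, and then bounds
the population norm by the empirical norm. We take this division from
\cite{ZiemannTu2022}, who build on \cite{Mendelson2014}, \cite{Liang2015} and
\cite{Ziemann2022}. Their results do not apply here directly. They measure the
dependence of the covariates in total variation, whereas the intensities are
hidden and need not be mixing \citep{Neumann2011}. Recently, \cite{Deng2026} used
a martingale bound for the in-sample error of a neural estimator in GARCH models.
They pass to the stationary loss by $\beta$-mixing and blocking, and their rates
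contain logarithmic factors.

In this note we carry out both steps for the estimator of Wechsung and Neumann by
elementary means. The first rests on the Poisson moment generating function. The
second is a variance computation for piecewise linear hat functions. Both use one
grid, whose mesh doubles whenever the count increases by one, so that the counts
never have to be truncated.

\section{Assumptions and main result}

The model and the estimator are those of \cite{WN}. We write
$\Nbb=\{0,1,2,\ldots\}$ and fix $0<M<\infty$ and $L_1,L_2\ge0$ with $L_1+L_2<1$.
(For $M=0$ there is nothing to estimate.)

\begin{defi}
Let $D=[0,M]\times\Nbb$. The class $\cg$ of \emph{contractive link functions}
consists of all $g\colon D\to[0,M]$ such that
\begin{equation}\tag{C}
|g(x,y)-g(x',y')|\le L_1|x-x'|+L_2|y-y'|\qquad\text{for }(x,y),(x',y')\in D.
\end{equation}
A $D$-valued process $X_t=(\lambda_t,Y_t)$, $t\in\Zbb$, with natural filtration
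$\{\cf_t\}$ is an \emph{INGARCH(1,1) process} with link function $m\in\cg$ if
$\lambda_t=m(X_{t-1})$ and the conditional law of $Y_t$ given $\cf_{t-1}$ is
$\mathrm{Poiss}(\lambda_t)$.
\end{defi}

Each $g\in\cg$ turns the observed counts into a guess for the hidden intensities.
The estimator selects the guess that fits best.

\begin{defi}
The \emph{fitted intensities} and the \emph{contrast} of $g\in\cg$ are
\[
\lambda_0(g)=0,\qquad \lambda_{i+1}(g)=g\big(\lambda_i(g),Y_i\big),\qquad
\Phi_n(g)=\frac1n\sum_{i=1}^n\big(Y_i-\lambda_i(g)\big)^2 .
\]
\end{defi}

We make two assumptions.
\begin{itemize}
\item[(A1)] $\{X_t\}_{t\in\Zbb}$ is a stationary INGARCH(1,1) process with link
function $m\in\cg$. The law of $X_0$ is denoted by $\pi$.
\item[(A2)] With $Y_{(n)}=\max\{Y_0,\ldots,Y_{n-1}\}$, the estimator $\hat m_n$
is a Borel random element of $(\cg,\|\cdot\|_\infty)$ that minimizes $\Phi_n$
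over
\[
\cg_n^{\mathit{cand}}=\big\{g\in\cg\colon g(\cdot,y)=g(\cdot,Y_{(n)})
\text{ for all }y>Y_{(n)}\big\}.
\]
\end{itemize}

The function $(x,y)\mapsto m(x,y\wedge Y_{(n)})$ lies in $\cg_n^{\mathit{cand}}$
and has the same contrast as $m$. Hence (A2) implies
\begin{equation}\label{eq:ls}
\hat m_n\in\cg\qquad\text{and}\qquad \Phi_n(\hat m_n)\le\Phi_n(m).
\end{equation}
Apart from measurability, this is all we use about the estimator.

\begin{theorem}\label{thm:main}
Under (A1) and (A2), the loss $L(\hat m_n,m)=\int(\hat m_n-m)^2\,d\pi$ satisfies
\[
\ew\,L(\hat m_n,m)\le C\,n^{-2/3}\qquad\text{for all }n\ge1,
\]
where $C$ depends only on $M$, $L_1$ and $L_2$. In particular,
$L(\hat m_n,m)=O_\pr\big(n^{-2/3}(\log n)^2\big)$.
\end{theorem}

The last assertion is Theorem 2.4 of \cite{WN}. It follows from the first by
Markov's inequality. Section \ref{sec:main} derives the theorem from four lemmas,
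which are proved in Section \ref{sec:aux}.

\section{Minimax rates}

\cite{WN} conjectured that the optimal rate in this model is $n^{-2/3}$. Since
the constant in Theorem \ref{thm:main} does not depend on $m$, the maximal risk
of their estimator over $\cg$ is at most of this order. We do not prove a lower
bound. Any matching one must restrict the parameters: for $L_1=L_2=0$ the counts
are i.i.d., and their mean has risk at most $M/n$.

\section{Conclusion}

The rate of the least squares estimator can be obtained without approximating the
data by independent variables. Of the empirical process arguments in the original
proof, only a count of Lipschitz functions and one telescoping sum remain. The
decay of dependence is needed just once, to sum a geometric series of
covariances. Since there is neither a block length nor a cut-off for the counts,
no logarithm arises.

\section{Proof of the main result}\label{sec:main}

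Throughout, $C$ denotes a finite constant that depends only on $M,L_1,L_2$ and
may change from line to line.

\begin{defi}
\begin{itemize}
\item[(i)] Vectors in $\Rbb^{n+1}$ are indexed by $i=0,\ldots,n$, and
$\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Euclidean inner product and
norm. A random vector $a$ is \emph{predictable} if each $a_i$ is
$\cf_{i-1}$-measurable.
\item[(ii)] The noise $\xi$ and the error $d(g)$ of $g\in\cg$ are given by
$\xi_i=Y_i-\lambda_i$ and $d_i(g)=\lambda_i(g)-\lambda_i$.
\item[(iii)] For a function $f$ on $D$, let $\pi f=\int f\,d\pi$ and
$\pi_nf=\frac1n\sum_{i=0}^{n-1}f(X_i)$.
\item[(iv)] $r\in\Nbb$ is the integer with $n^{1/3}\le2^r<2n^{1/3}$.
\end{itemize}
\end{defi}

Note that $d(g)$ is predictable, $|d_i(g)|\le M$, and
$\ew[\xi_i\mid\cf_{i-1}]=0$. The first lemma says that $m$ reproduces the
intensities well, and that any function which does so is close to $m$ along the
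sample. Population counterparts of these estimates are used by
\citet[proof of Lemma 6.2]{WN}.

\begin{lemma}\label{lem:path}
We have $\|d(m)\|^2\le C$, and $\pi_n(g-m)^2\le\frac4n\|d(g)\|^2$ for all
$g\in\cg$.
\end{lemma}

We therefore aim to bound $\|d(\hat m_n)\|$. Like \citet[Lemma 6.8]{WN}, we
discretize the link functions rather than their iterates. However, we allow the
approximation error to grow with the counts.

\begin{lemma}\label{lem:net}
There are a predictable vector $W$ with $\ew W_i^2\le C$ for all $i$, and Borel
maps $\Pi_s\colon\cg\to\cg$, $s\in\Nbb$, such that $\Pi_s$ takes at most
$\exp(2^{s+2})$ values and
\[
|d_i(g)-d_i(\Pi_sg)|\le2^{-s}W_i\qquad\text{for all }g\in\cg,\ 0\le i\le n.
\]
\end{lemma}

A choice among finitely many predictable vectors is controlled by the following
variant of the usual exponential bound for an expected maximum.

\begin{lemma}\label{lem:max}
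Let $a^1,\ldots,a^N$ be bounded predictable vectors, and let $\hat a=a^J$ for an
arbitrary random index $J$. Then, for every $\theta>0$,
\[
\ew\langle\xi,\hat a\rangle\le\frac{\log N}{\theta}
+\theta\,\ew\sum_{i=0}^n\hat a_i^2\big(M+Y_i\ind\{\theta\hat a_i>1\}\big).
\]
\end{lemma}

We combine these lemmas by the basic inequality for least squares and a dyadic
chain \citep[cf.][]{vandeGeer2000,Liang2015}. Put $\hat d=d(\hat m_n)$ and
$\hat d^{(s)}=d(\Pi_s\hat m_n)$. Since $\|\xi-d(g)\|^2=Y_0^2+n\Phi_n(g)$,
inequality \eqref{eq:ls} reads $\|\xi-\hat d\|^2\le\|\xi-d(m)\|^2$. Expand the
squares and take expectations. As $\ew\langle\xi,d(m)\rangle=0$, Lemma
\ref{lem:path} gives
\begin{equation}\label{eq:basic}
\ew\|\hat d\|^2\le2\,\ew\langle\xi,\hat d\rangle+C.
\end{equation}
By Lemma \ref{lem:net},
$\ew|\langle\xi,\hat d-\hat d^{(s)}\rangle|\le2^{-s}\sum_i\ew[|\xi_i|W_i]\to0$ as
$s\to\infty$, so that
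\begin{equation}\label{eq:chain}
\ew\langle\xi,\hat d\rangle=\ew\langle\xi,\hat d^{(r)}\rangle
+\sum_{s\ge r}\ew\langle\xi,\hat d^{(s+1)}-\hat d^{(s)}\rangle .
\end{equation}
To the first term we apply Lemma \ref{lem:max} with the vectors $d(g)$,
$g\in\Pi_r\cg$, and $\theta=1/(8M)$. The indicators vanish, and
$\|\hat d^{(r)}\|^2\le2\|\hat d\|^2+2\cdot4^{-r}\|W\|^2$. Hence
\[
\ew\langle\xi,\hat d^{(r)}\rangle\le C2^r+\tfrac18\ew\|\hat d^{(r)}\|^2
\le\tfrac14\ew\|\hat d\|^2+C\big(2^r+n4^{-r}\big).
\]
The increment $\hat d^{(s+1)}-\hat d^{(s)}$ is one of the at most
$\exp(12\cdot2^s)$ vectors $d(g')-d(g)$ with $g\in\Pi_s\cg$ and
$g'\in\Pi_{s+1}\cg$. Its $i$-th coordinate is at most $2^{1-s}W_i$ in absolute
value, and $\ew[W_i^2(M+Y_i)]\le2M\,\ew W_i^2\le C$ because $W$ is predictable.
Lemma \ref{lem:max} with $\theta=(8^s/n)^{1/2}$ therefore yields
\[
\ew\langle\xi,\hat d^{(s+1)}-\hat d^{(s)}\rangle
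\le C\big(2^s/\theta+\theta n4^{-s}\big)\le C\big(n2^{-s}\big)^{1/2}.
\]
Each of $2^r$, $n4^{-r}$ and $\sum_{s\ge r}(n2^{-s})^{1/2}$ is at most
$Cn^{1/3}$. Thus \eqref{eq:basic} and \eqref{eq:chain} give
$\ew\|\hat d\|^2\le\frac12\ew\|\hat d\|^2+Cn^{1/3}$. Since $\hat d$ is bounded,
we conclude that
\begin{equation}\label{eq:insample}
\ew\|\hat d\|^2\le Cn^{1/3}.
\end{equation}

It remains to pass from $\pi_n$ to $\pi$. A one-sided comparison suffices, and we
can afford to lose a constant factor.

\begin{lemma}\label{lem:norms}
There is a random variable $R_n\ge0$ with $\ew R_n\le Cn^{-2/3}$ such that
\[
\pi(g-m)^2\le8\,\pi_n(g-m)^2+R_n\qquad\text{for all }g\in\cg.
\]
\end{lemma}

As $R_n$ does not depend on $g$, we may insert $g=\hat m_n$. Together with Lemma
\ref{lem:path} and \eqref{eq:insample}, this gives
\[
\ew\,L(\hat m_n,m)\le\frac{32}{n}\,\ew\|\hat d\|^2+\ew R_n\le Cn^{-2/3},
\]
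which proves Theorem \ref{thm:main}. \qed

\section{Proofs of auxiliary results}\label{sec:aux}

For $s\in\Nbb$ we use the grid
\[
T_s=\big\{(j\,h_s(y),\,y)\colon 0\le y\le s,\ 0\le j\le2^{s-y}\big\}\subset D,
\qquad h_s(y)=M2^{y-s},
\]
where $j$ and $y$ are integers. It has at most $2^{s+2}$ points. The rows $y>s$
need no grid points, because there $h_s(y)>M$. The growth of the mesh is harmless
since
\begin{equation}\label{eq:moment}
\ew\,4^{Y_i}=\ew\,e^{3\lambda_i}\le e^{3M}.
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:path}]
Since $\lambda_{i+1}=m(X_i)$, condition (C) gives
\[
\big|d_{i+1}(g)-(g-m)(X_i)\big|
=\big|g(\lambda_i(g),Y_i)-g(\lambda_i,Y_i)\big|\le L_1|d_i(g)|.
\]
For $g=m$ we obtain $|d_i(m)|\le ML_1^i$, and hence the first claim. For general
$g$ we obtain $(g-m)^2(X_i)\le2d_{i+1}(g)^2+2d_i(g)^2$. Summing over
$i=0,\ldots,n-1$ gives the second.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:net}]
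We apply the coding of \cite{KT1959} row by row. Assign to $g\in\cg$ the integers
$\lfloor g(x,y)/h_s(y)\rfloor$, $(x,y)\in T_s$. In a row with $q=2^{s-y}$ cells,
the first integer lies in $\{0,\ldots,q\}$, and neighbouring integers differ by
at most one because $L_1<1$. The row thus admits at most $(q+1)3^q\le6^q$ codes.
Altogether there are at most $6^{2^{s+1}}\le\exp(2^{s+2})$ codes. For each code
that occurs, fix one function in $\cg$ with this code, and let $\Pi_sg$ be the
function fixed for the code of $g$. This map is Borel, since evaluations are
continuous.

In a row $y\le s$, the function $g-\Pi_sg$ is $2$-Lipschitz and is at most
$h_s(y)$ in absolute value at the grid points. In a row $y>s$, it is bounded by
$M<h_s(y)$. Hence $|g-\Pi_sg|(x,y)\le2h_s(y)$ on all of $D$, and by (C)
\[
|\lambda_{i+1}(g)-\lambda_{i+1}(\Pi_sg)|
\le L_1|\lambda_i(g)-\lambda_i(\Pi_sg)|+2M2^{Y_i-s}.
\]
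By induction, the asserted bound holds with the predictable vector defined by
$W_0=0$ and $W_{i+1}=L_1W_i+2M2^{Y_i}$. Minkowski's inequality and
\eqref{eq:moment} give $(\ew W_i^2)^{1/2}\le2Me^{3M/2}/(1-L_1)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:max}]
Replacing $a^j$ by $\theta a^j$, we may assume $\theta=1$. For a bounded
predictable vector $a$, put
\[
U_i(a)=a_i\xi_i-a_i^2\big(M+Y_i\ind\{a_i>1\}\big).
\]
On the event $\{a_i>1\}\in\cf_{i-1}$ we have $U_i(a)\le a_iY_i-a_i^2Y_i\le0$. On
its complement,
\[
\ew\big[e^{U_i(a)}\mid\cf_{i-1}\big]
=\exp\big(\lambda_i(e^{a_i}-1-a_i)-Ma_i^2\big)\le1,
\]
because $e^u-1-u\le u^2$ for $u\le1$. Successive conditioning shows that
$\ew\exp\sum_iU_i(a)\le1$. By Jensen's inequality,
\[
\ew\sum_iU_i(\hat a)\le\log\ew\exp\sum_iU_i(\hat a)
\le\log\sum_{j=1}^N\ew\exp\sum_iU_i(a^j)\le\log N.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:norms}]
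\emph{Reduction to hat functions.} For $z=(x_z,y_z)\in T_r$, let
\[
\varphi_z(x,y)=\ind\{y=y_z\}\,\big(1-|x-x_z|/h_r(y)\big)_+ .
\]
These functions sum to one in the rows $y\le r$ and vanish in the other rows.
Given $g\in\cg$, put $f=g-m$, $F=\sum_zf(z)^2\varphi_z$ and $H(x,y)=8h_r(y)^2$.
Then
\[
f^2\le2F+H\qquad\text{and}\qquad F\le2f^2+H\qquad\text{on }D.
\]
Indeed, for $y\le r$ the value $F(x,y)$ is a convex combination of numbers
$f(z)^2$ with $|f(z)-f(x,y)|\le2h_r(y)$. For $y>r$ we have $F=0$ and
$f^2\le M^2\le H$.

Let $\Delta=\sum_z(\pi\varphi_z-2\pi_n\varphi_z)_+$. Since $0\le f(z)^2\le M^2$,
we have $\pi F\le2\pi_nF+M^2\Delta$. Therefore
\[
\pi f^2\le8\,\pi_nf^2+R_n,\qquad\text{where }R_n=2M^2\Delta+4\pi_nH+\pi H
\]
does not depend on $g$. By \eqref{eq:moment},
$\ew\,\pi_nH=\pi H\le C4^{-r}\le Cn^{-2/3}$. It is thus enough to show that
$\ew\Delta\le C2^r/n$. The inequality $(p-2q)_+\le(p-q)^2/p$ for $p>0$ gives
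\begin{equation}\label{eq:chi}
\ew\Delta\le\sum_{z\colon\pi\varphi_z>0}\frac{\var(\pi_n\varphi_z)}{\pi\varphi_z}.
\end{equation}

\emph{The variances.} We treat all hat functions at once, as a map
$\varphi=(\varphi_z)_z\colon D\to\Rbb^{T_r}$, and equip $\Rbb^{T_r}$ with the
$\ell_1$ norm $|\cdot|_1$. Only two coordinates of $\varphi$ vary on any cell,
with slopes $\pm1/h_r(y)$, and $|\varphi|_1\le1$. Hence
\[
|\varphi(x,y)-\varphi(x',y')|_1\le\frac{2^{r+1}}{M}|x-x'|+2|y-y'|.
\]
For bounded $\psi\colon D\to\Rbb^{T_r}$, let $Q\psi(x)=\ew\,\psi(x,Z_x)$, where
$Z$ is a Poisson process with unit rate. If $\psi$ has Lipschitz constants
$\alpha$ in $x$ and $\beta$ in $y$, then $Q\psi$ is $(\alpha+\beta)$-Lipschitz,
because $\ew|Z_x-Z_{x'}|=|x-x'|$. This is the familiar contraction argument for
Poisson autoregressions \citep[cf.][]{Neumann2011}. Define $u_1=Q\varphi$ and
$u_{k+1}=Q(u_k\circ m)$. By induction on $k\ge1$, using the tower property and
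(C),
\[
\ew[\varphi(X_{i+k})\mid\cf_i]=u_k(\lambda_{i+1})\quad\text{for all }i,
\qquad
\operatorname{Lip}(u_k)\le C2^r(L_1+L_2)^{k-1}.
\]
Let $\omega_{k,z}=\max u_{k,z}-\min u_{k,z}$ be the oscillation of the $z$-th
coordinate of $u_k$ on $[0,M]$. The sum of these oscillations is at most the
length of the Lipschitz curve $u_k$:
\begin{equation}\label{eq:length}
\sum_z\omega_{k,z}\le\int_0^M|u_k'(x)|_1\,dx\le C2^r(L_1+L_2)^{k-1}.
\end{equation}
Since $0\le\varphi_z\le1$, we have $\var\varphi_z(X_0)\le\pi\varphi_z$ and, for
$k\ge1$,
\[
\cov\big(\varphi_z(X_0),\varphi_z(X_k)\big)
=\ew\Big[\varphi_z(X_0)\big(u_{k,z}(\lambda_1)-\ew\,u_{k,z}(\lambda_1)\big)\Big]
\le\omega_{k,z}\,\pi\varphi_z .
\]
By stationarity,
$n\var(\pi_n\varphi_z)\le\big(1+2\sum_{k\ge1}\omega_{k,z}\big)\pi\varphi_z$. Now
\eqref{eq:chi}, \eqref{eq:length} and $L_1+L_2<1$ yield
\[
\ew\Delta\le\frac1n\Big(\#T_r+2\sum_{k\ge1}\sum_z\omega_{k,z}\Big)
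\le\frac{C2^r}{n}.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem[Deng et~al.(2026)]{Deng2026}
Deng, R., Shen, G., and Chan, N.~H. (2026).
Nonparametric GARCH: An iterated neural estimator. arXiv:2611.04157.

\bibitem[Ferland et~al.(2006)]{Ferland2006}
Ferland, R., Latour, A., and Oraichi, D. (2006).
Integer-valued GARCH process.
\emph{Journal of Time Series Analysis}, 27:923--942.

\bibitem[Fokianos et~al.(2009)]{Fokianos2009}
Fokianos, K., Rahbek, A., and Tj{\o}stheim, D. (2009).
Poisson autoregression.
\emph{Journal of the American Statistical Association}, 104:1430--1439.

\bibitem[Kolmogorov and Tikhomirov(1959)]{KT1959}
Kolmogorov, A.~N. and Tikhomirov, V.~M. (1959).
$\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces.
\emph{Uspekhi Matematicheskikh Nauk}, 14(2):3--86.

\bibitem[Liang et~al.(2015)]{Liang2015}
Liang, T., Rakhlin, A., and Sridharan, K. (2015).
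Learning with square loss: Localization through offset Rademacher complexity.
In \emph{Proceedings of the 28th Conference on Learning Theory}.

\bibitem[Meister and Krei{\ss}(2016)]{Meister2016}
Meister, A. and Krei{\ss}, J.-P. (2016).
Statistical inference for nonparametric GARCH models.
\emph{Stochastic Processes and their Applications}, 126:3009--3040.

\bibitem[Mendelson(2014)]{Mendelson2014}
Mendelson, S. (2014).
Learning without concentration.
In \emph{Proceedings of the 27th Conference on Learning Theory}.

\bibitem[Neumann(2011)]{Neumann2011}
Neumann, M.~H. (2011).
Absolute regularity and ergodicity of Poisson count processes.
\emph{Bernoulli}, 17:1268--1284.

\bibitem[van~de Geer(2000)]{vandeGeer2000}
van~de Geer, S. (2000).
\emph{Empirical Processes in M-Estimation}. Cambridge University Press.

\bibitem[Wechsung(2019)]{Wechsung2019}
Wechsung, M. (2019).
\emph{Nonparametric Least Squares Estimation in Integer-Valued GARCH Models}.
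Dissertation, Friedrich-Schiller-Universit\"at Jena.

\bibitem[Wechsung and Neumann(2022)]{WN}
Wechsung, M. and Neumann, M.~H. (2022).
Consistency of a nonparametric least squares estimator in integer-valued GARCH
models. \emph{Journal of Nonparametric Statistics}, 34.
Statements are numbered as in arXiv:2009.10383.

\bibitem[Ziemann et~al.(2022)]{Ziemann2022}
Ziemann, I., Sandberg, H., and Matni, N. (2022).
Single trajectory nonparametric learning of nonlinear dynamics. arXiv:2202.08311.

\bibitem[Ziemann and Tu(2022)]{ZiemannTu2022}
Ziemann, I. and Tu, S. (2022).
Learning with little mixing. arXiv:2206.08269.

\end{thebibliography}

\end{document}
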